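# Sorting Before Stability: Tight Comparison Bounds for Learning Stable Matchings in Sparse Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable matching can be certified from very little of the agents' rankings. In a market with $m$ acceptable pairs, $m$ well-chosen comparisons make it super-stable, whereas sorting lists of length $d$ takes about $m\log_2 d$. Learning algorithms that stop at a super-stable matching aim to realize this saving. We prove that, in the worst case, no deterministic learner can. When $m\ge d^{\,c(\log\log d)^2}$ for a suitable constant $c$, finding any stable matching takes $(1\pm o(1))\,m\log_2 d$ comparisons as $d\to\infty$. Sorting one side and running Gale–Shapley is therefore optimal, including the leading constant. In markets with $n$ agents, the cost is superlinear in $m$ throughout the range $\omega(1)\le d\le o(n)$. To our knowledge, these are the first comparison lower bounds for stable matching that are superlinear in the number of acceptable pairs. They also bound from below the regret of deterministic learners under Bradley–Terry feedback.

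## 1 Introduction

Can a market find a stable matching with far fewer comparisons than its agents need to rank their options? A sustained line of work is built on the hope that it can. The learner keeps only a partial ordering and stops once some matching is stable under every refinement of it [3, 4, 5, 6]. Liu, Wang, Etesami and Li [1] develop this programme for pairwise feedback with both sides unknown. They group refinements that share a stable matching into *islands*, and they sample until one island remains.

The hope is well founded as far as certificates go, since one comparison per acceptable pair proves a matching stable. It is also well founded when one side's rankings are known [11]. With both sides unknown, however, the learner must discover which comparisons form the certificate. Gonczarowski, Nisan, Ostrovsky and Rosenbaum [7, Open Problem 1.1] asked for the cost of this search. For complete lists they placed it between $\Omega(n^2)$ and $O(n^2\log n)$. They noted that they had no better lower bound even for deterministic comparison algorithms.

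We answer the deterministic question for markets with short lists. The search is as expensive as sorting one side of the market.

**Literature Comparison:** Table 1 lists the closest results. For complete lists, $m=n^2$ and $d=n$.

| Work | Queries | Lists | Bound |
|---|---|---|---|
| Ng–Hirschberg [8] | Entries of rank tables | Complete | $\Theta(m)$ |
| Chou–Lu [10] | Single bits of rank tables | Complete | $\Theta(m\log d)$ |
| Segal [9], Gonczarowski et al. [7] | Any yes/no question to an agent | Complete | $\Omega(m)$ |
| Bampis et al. [11] | Comparisons, one side known | Complete | At most $m$ |
| This paper | Comparisons, both sides unknown | Short | $(1\pm o(1))\,m\log_2 d$ |

*Table 1: Worst-case cost of finding a stable matching deterministically. The bound of [7] also holds with randomization. The bound of [10] does not transfer to comparisons, because one comparison depends on many bits.*

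Our contributions are the following.

> **A Tight Comparison Bound:** We determine the cost of finding a stable matching in sparse markets up to an additive $O(m\log\log d)$. We also prove a superlinear bound whenever $\omega(1)\le d\le o(n)$. (Sec. 4.)

> **A Doubling Construction:** We replace each hidden block of a routing sequence by two consecutive blocks in many sequences, nearly all of which the learner must inspect. Each application costs the learner one more comparison per pair. (Sec. 3.)

> **Limits on Early Stopping and Regret:** Until the learner has paid this cost, it may face two islands and play unstable matchings in half of all rounds. (Sec. 4.1.)

We do not settle the case of complete lists, and our bounds do not cover randomized learners.

The proof uses two known tools. One is the flow certificate for switch networks, from the ARRIVAL problem [12] and the theory of abelian networks [13]. The other is the simulation of comparator circuits by stable matchings [14, 15]. Nesting adversaries is standard in decision-tree complexity. The new ingredients are the doubling construction and its embedding in preference lists.

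## 2 Preliminaries

**Stability & Matching:** A *market* is a bipartite graph of acceptable pairs between proposers $\mathcal A$ and receivers $\mathcal B$. A *profile* gives each agent a strict ranking of its neighbours, all of whom it prefers to being unmatched. A matching is *stable* if no two neighbours both prefer each other to their assignments.

We use two classical facts. Deferred acceptance, with proposals made in any order, ends in a stable matching [2]. All stable matchings of a profile match the same set of agents [16]. Logarithms are to base 2.

### 2.1 Matchings on Partial Orderings

The learner knows the market but not the profile. A *comparison* asks an agent which of two neighbours it prefers. The profiles consistent with the answers are their *refinements*.

**Definition 1 (Super-Stability & Splitting).** A matching is *super-stable* if it is stable in every refinement. A set of answers is *split* if two of its refinements have no stable matching in common.

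A learner can stop with a guaranteed stable matching exactly when a super-stable one exists. Split answers rule this out, and they leave at least two islands in the sense of [1].

Let $C(m,d)$ be the number of comparisons that the best deterministic learner needs to find a stable matching. The worst case is taken over profiles and over markets with at most $m$ pairs and degrees at most $d$.

**Proposition 1.** *Every stable matching can be made super-stable by at most $m$ comparisons. Moreover, $C(m,d)\le m\log d+m$.*

*Proof.* Each pair outside a stable matching has an endpoint that prefers its own partner, and one comparison shows this. For the second claim, merge-sort the proposers' lists with at most $m\log d$ comparisons. Deferred acceptance then needs at most one comparison per proposal. ∎

## 3 Structural Properties & Algorithms

We first construct a routing problem in which a learner must inspect almost every part of many long sequences.

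**Definitions and Notation:** A *network* consists of switches and exits, and one switch is its entry. Each switch carries a finite word whose letters are switches or exits. The $j$-th time that a token arrives at a switch, it moves to the $j$-th letter of the word. Tokens enter one at a time, each after the previous one has left. The *content* of a word is its vector of letter counts. The *size* of a network is the total length of its words.

**Definition 2 (Blocks & Promises).** A word has *type* $(\Sigma,Y,K)$ if it consists of $K$ consecutive *blocks*, each containing every letter of $\Sigma$ exactly $Y$ times. A *promise* is a vector $y\in\{0,\dots,Y\}^\Sigma$. A block *keeps* it if some prefix of the block has content $y$.

We call the type $(\{\lambda,\rho\},1,K)$ *binary*. Our promises for binary blocks simply name the first letter.

**Definition 3 (Simulator).** An *$\varepsilon$-simulator* of $(\Sigma,Y,K)$ is a network with exit set $\Sigma$, together with an answering rule. Some switches are *hidden*, meaning that only the type of their words is prescribed. Their blocks, the *inner blocks*, are divided into $K$ groups of equal size. The inner blocks are *requested* once each, in an arbitrary order, and the rule answers each request with a promise. We require two properties.

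- **(S1)** During exactly one request from group $i$, the rule itself requests *outer block* $i$ and receives an arbitrary promise $y_i$. By then, at least a $1-\varepsilon$ fraction of group $i$ has been requested.
- **(S2)** If the hidden words keep all their promises, then the first $KY|\Sigma|$ tokens leave the network without running past the end of a word. Their exits form a word of type $(\Sigma,Y,K)$ whose $i$-th block keeps $y_i$.

A simulator thus behaves like a single switch, and each of its blocks stays undecided until almost all of the corresponding group has been requested.

**Lemma 1 (Composition).** *Suppose that all hidden switches of an $\varepsilon$-simulator have the same type. Replacing each by a copy of an $\varepsilon'$-simulator of that type gives an $(\varepsilon+\varepsilon')$-simulator.*

*Proof.* The outer requests of the copies serve as the inner requests of the original rule. The new group $i$ is the union of the groups that simulate the blocks of the old group $i$. Then (S1) holds with fraction $(1-\varepsilon)(1-\varepsilon')\ge1-\varepsilon-\varepsilon'$. Since tokens move one at a time, each copy acts as a switch whose word keeps its promises. This gives (S2). ∎

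The next lemma is the core of the paper.

**Lemma 2 (Doubling).** *Let $h\ge1$ be an integer, $t=|\Sigma|$, $L=2^{8h}$ and $Y'=tY(L+1)^{4h+1}$. There is a $2^{-h}$-simulator of $(\Sigma,Y,K)$ with $L$ hidden switches of type $(\Sigma',Y',2K)$, where $|\Sigma'|=t+L+1$. Its size is at most three times the total length of its hidden words.* (Proof in §A.2.)

*Sketch of Proof:* Each outer block corresponds to a lower and an upper block of every hidden switch. Each switch comes to rest in at most one of the two, so a lucky learner would inspect only half of the blocks.

The rule prevents this by pairing sets of switches. It gives one set a surplus of tokens and the other a deficit. When the learner exhausts the relevant side of either set, the rule cancels the two and merges the sets. The merged set can later be pushed in either direction. Every merge halves our bound on the density of unrequested blocks on one side. After $2h$ rounds, each set has a side of density at most $2^{-h}$, and the rule pushes the set towards its other side.

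**Lemma 3 (Binary Switches).** *For every integer $h\ge1$ there is a $2^{1-h}$-simulator of $(\Sigma,Y,K)$, of size $O(4^h|\Sigma|^2YK)$, whose hidden switches are binary with $K$ blocks each.* (Proof in §A.3.)

### 3.1 Size of the Recursive Construction

**Proposition 2.** *For every $k\ge2$ there is a $(1/k)$-simulator of $(\{0,1\},1,1)$, of size $2^{O(k\log^2k)}$, whose hidden switches are binary with $2^k$ blocks each.*

*Proof.* Let $h=\lceil\log(k(k+2))\rceil$. Apply Lemma 2 at $k$ successive levels, and then Lemma 3. By Lemma 1, the total loss is at most $(k+2)2^{-h}\le1/k$.

We have $L=k^{O(1)}$, and every alphabet has at most $2+k(L+1)$ letters. Each level multiplies the number of hidden switches by $L$, the number of blocks per switch by 2, and $Y$ by $2^{O(\log^2k)}$. The size bound follows. ∎

In this network, the exit of the first token stays undecided until all but a $1/k$ fraction of the binary blocks have been requested.

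## 4 Online Learning

**Interaction Protocol:** The learner makes one comparison per round. It is *deterministic* if its choices are functions of its past observations. We place no limit on its computation.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $k\ge10$, $d$ and $m$ be integers with*
$$d\ge k\,2^{k+1}\qquad\text{and}\qquad m\ge d^2\,2^{ck\log^2k}.$$
*Then there is a market with at most $m$ pairs, degrees at most $d$ and $O(m/d)$ agents on which every deterministic learner can be given split answers to its first $m(k-9)$ comparisons.* (Proof in §B.)

*Sketch of Proof:* Deferred acceptance simulates the token of Proposition 2. Each binary switch becomes a large submarket whose pairs are secretly divided into $2^k$ classes, one per block. A block is reversed if one pair of its class is moved slightly upwards in a receiver's ranking. To rule this out, the learner must locate every pair of the class. It has to do so for almost all classes, so the answers carry about $k$ bits per pair.

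**Corollary 1.**

1. *There is a constant $c'$ such that, for all large $d$ and all $m\ge d^{\,c'(\log\log d)^2}$,*
$$m(\log d-\log\log d-11)\ \le\ C(m,d)\ \le\ m(\log d+1).$$
2. *If $d\to\infty$ and $m/d^2\to\infty$, then $C(m,d)/m\to\infty$.*
3. *For fixed $\epsilon>0$ and $m^\epsilon\le d\le m^{1/2-\epsilon}$, we have $C(m,d)=\Omega\big(m\log m/(\log\log m)^2\big)$.*

*Proof.* For part 1, take $k=\lfloor\log d-\log\log d\rfloor-1$ and use Proposition 1. For part 2, every fixed $k$ is eventually admissible. For part 3, some $k=\Theta(\log m/(\log\log m)^2)$ is admissible. ∎

The markets of Theorem 1 have $n=\Theta(m/d)$ agents. The condition $m/d^2\to\infty$ therefore says that $d=o(n)$.

**Remark 1 (Stronger Forms).** The proof gives the same bound for deciding whether one given agent is matched. It also allows the learner to ask arbitrary yes/no questions about all the proposers' rankings jointly, because the adversary never changes those rankings.

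### 4.1 Regret under Bradley–Terry Feedback

**Feedback Mechanism:** Agent $a$ has a positive parameter $\theta_{a,b}$ for each neighbour $b$. When asked, it reports $b$ over $b'$ with probability $\theta_{a,b}/(\theta_{a,b}+\theta_{a,b'})$. Its true ranking is by decreasing parameter.

**Definition of Regret:** The learner also plays a matching in every round. As in [1], its regret is the number of rounds in which this matching is unstable.

**Theorem 2.** *Take the market of Theorem 1, and let $T=m(k-9)$ and $\eta\in(0,1)$. For every deterministic learner there are parameters under which, with probability at least $1-\eta$, the first $T$ observations are all correct, they admit no super-stable matching, and the regret is at least $T/2$.*

*Proof.* Take the $T$ answers of Theorem 1 and two refinements with no common stable matching. Each matching played along these answers is unstable in at least one of the two. So one refinement makes at least $T/2$ of them unstable. Realize it by parameters that fall by a factor $T/\eta$ from each rank to the next. Each observation is then wrong with probability at most $\eta/T$. If none is wrong, the learner sees exactly these answers. ∎

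A single sample resolves any comparison in these instances with high probability. The regret comes entirely from the search for the right comparisons.

## 5 Conclusion

Super-stability gives certificates with one comparison per pair. We have shown that, in sparse markets, a deterministic learner may nevertheless need as many comparisons to find such a certificate as to sort one side. Worst-case savings in this regime must therefore come from randomization, richer queries or assumptions on the preferences.

Three questions remain. Our construction needs many separate submarkets, so it does not reach complete lists. Our adversary reacts to the order of the learner's requests, so the randomized complexity is undetermined. For $m^\epsilon\le d\le m^{1/2-\epsilon}$, a factor $O((\log\log m)^2)$ separates our bounds.

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

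## A Algorithmic Theory

### A.1 Flows & Wrapping

Write $w_v[j]$ for the content of the first $j$ letters of the word $w_v$ of switch $v$. For a nonnegative vector $s$, write $|s|$ for the sum of its entries. Given a nonnegative integer *supply* $s$ on the switches, a *flow* is a family of integers $0\le n_v\le\operatorname{length}(w_v)$ such that
$$n_v=s_v+\sum_x w_x[n_x](v)\qquad\text{for every switch }v.$$
Its *output* is the restriction of $\sum_xw_x[n_x]$ to the exits. Summing the equations shows that the output has total $|s|$.

The following is the flow certificate of [12, 13].

**Lemma 4.** *Suppose a flow has supply $j$ at the entry and zero elsewhere. Then the first $j$ tokens leave without running past the end of a word, and the content of their exits is the output of the flow.*

*Proof.* Consider the first moment at which some switch $v$ has had more than $n_v$ arrivals. Every departure so far from any switch $x$ used one of its first $n_x$ letters. So $v$ has had at most $s_v+\sum_xw_x[n_x](v)=n_v$ arrivals, a contradiction. Hence there are finitely many moves, and all $j$ tokens leave. The content of their exits is at most the output in every coordinate, and both have total $j$. ∎

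**Lemma 5 (Wrapping).** *Take a set of switches with exits $\Sigma\cup\{\bot\}$. Suppose that each word consists of $K$ periods with the same prescribed content. Suppose also that one full period is a flow for a supply $\bar s$, with output $\bar b$ on $\Sigma$. Fix integer vectors $0\le s\le\bar s$ and $b\ge0$ with $b+Y\mathbf 1\le\bar b$.*

*Then one can add switches with fixed words to obtain a network whose first $KY|\Sigma|$ exits form a word of type $(\Sigma,Y,K)$. Block $i$ of this word keeps a promise $y$ whenever the $i$-th periods, taken alone, admit a flow with supply $s$ and output $b+y$ on $\Sigma$. The added words have total length $K(|\bar s|+|\bar b|)$.*

*Proof.* Add a *hub*, which is the entry, and a *collector* for each $\tau\in\Sigma$. Redirect the letter $\bot$ to the hub and each letter $\tau$ to its collector. The new words repeat the following periods $K$ times.

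- The hub's period has $s_v$ copies of each $v$, followed by $\bar s_v-s_v$ copies of each $v$.
- The period of collector $\tau$ has $b_\tau$ copies of the hub, then $Y$ copies of exit $\tau$, then $\bar b_\tau-b_\tau-Y$ copies of the hub.

In a full period the hub emits $|\bar s|$ tokens, and all but $Y|\Sigma|$ return to it. So $i$ full periods form a flow with supply $iY|\Sigma|$ and output $iY\mathbf 1$. Lemma 4 gives the type.

After $i-1$ full periods, advance the hub by $|s|$, the original switches by the given flow, and collector $\tau$ by $b_\tau+y_\tau$. Of these $|s|$ tokens, all but $|y|$ return to the hub. We obtain a flow with supply $(i-1)Y|\Sigma|+|y|$ and output $(i-1)Y\mathbf 1+y$. By Lemma 4, block $i$ keeps $y$. ∎

### A.2 Proof of Lemma 2

Let $V$ be the set of $L$ hidden switches, and let $\Sigma'=V\cup\Sigma\cup\{\bot\}$. Period $i$ of a switch consists of its *lower* block $2i-1$ and its *upper* block $2i$. These $2L$ blocks form group $i$. The rule treats the groups independently, so we fix one.

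Put $M_r=tYL^{2h-1-r}$ for $0\le r<2h$. Divide $V$ into $L/2$ fixed pairs. In each pair, set $\sigma_v=M_0$ for one member and $\sigma_v=-M_0$ for the other.

**Pointers and Sprays:** The rule *fixes* a block in one of two ways.

- A *pointer* to $x\in\Sigma'$ says that an upper block begins, or a lower block ends, with $Y'$ copies of $x$.
- A *spray* $\xi$ says that an upper block begins, or a lower block ends, with a word of content $\xi$.

Both are promises, since a suffix of content $\xi$ corresponds to a prefix of content $Y'\mathbf 1-\xi$. Every block is fixed when it is requested, if not earlier. Until it is fixed, it is *free*.

**States:** A *state* $u\in\mathbb Z^V$ gives the position of each switch relative to the boundary between its two blocks. If $u_v>0$, then $v$ *sends* the content of the first $u_v$ letters of its upper block. If $u_v<0$, it sends minus the content of the last $|u_v|$ letters of its lower block. In either case we say that $v$ *uses* that block. A pointer determines what is sent if $|u_v|\le Y'$, and a spray $\xi$ does so if $|u_v|=|\xi|$. The *surplus* of $v$ is
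$$\sigma_v+(\text{total sent to }v)-u_v.$$

Let $y$ be the outer promise. For (S2) it suffices to reach the following goal.

> **Goal:** There is a state in which the promises determine everything that is sent, every surplus is zero, and the total sent to $\Sigma$ is $y$.

Indeed, the numbers $|\Sigma'|Y'+u_v$ then form a flow with supply $s_v=(t+1)Y'+\sigma_v$ and output $LY'\mathbf 1+y$ on $\Sigma$. A full period is a flow with $\bar s=2(t+1)Y'\mathbf 1$ and $\bar b=2LY'\mathbf 1$. Lemma 5, with $b=LY'\mathbf 1$, gives the network and its size bound.

The rule maintains a state, starting from $u=0$. We verify at the end that its entries are at most $Y'$ in absolute value.

**Units:** The rule also maintains disjoint subsets of $V$, called *units*. A *side* means upper or lower. Each unit $U$ has two properties.

- **(U1)** Every block used by a switch of $U$ has a pointer into $U$. In particular, free blocks are unused.
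- **(U2)** Suppose $U$ has a free block on some side. Then following the pointers of that side from any switch of $U$ stays in $U$ and ends at a switch whose block on that side is free.

Suppose a free block is requested and its unit has another free block on the same side. The *default answer* is a pointer to the switch owning that other block. This preserves (U1) and (U2). It remains to say what happens to the last free block on a side.

**Pushing:** Suppose that the only free upper block of $U$ belongs to $v^*$, and that some $p\in U$ has surplus $M>0$. We move this surplus one token at a time. When the token is at $v$, increase $u_v$ by one.

- If $u_v$ was negative, the token moves along the lower pointer of $v$, which lies in $U$ by (U1).
- Otherwise it moves along the upper pointer of $v$, or stops if $v=v^*$.

Let $\Lambda=\sum_{v\in U}|u_v|$ before the push. There are at most $\Lambda$ steps of the first kind in total. By (U2), a token takes at most $L$ consecutive steps of the second kind. So every token stops, and $\sum_{v\in U}|u_v|$ grows by at most $L(M+\Lambda)$.

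Afterwards $u_{v^*}=M$, and all other used blocks of $U$ point into $U$. The surplus of $p$ has moved to wherever we let the upper block of $v^*$ send it. A surplus of $-M$ is pushed through the last free lower block in the same way.

**Rounds:** A unit of *level* $r$ has $2^r$ switches and a *label* $a\in\{0,\dots,r\}$. It has at most $2^a$ free upper blocks and at most $2^{r-a}$ free lower blocks. It is *two-sided* if it has free blocks on both sides.

Round $r$ starts with some *active pairs* $(P,Q)$ of two-sided level-$r$ units with equal labels. In each pair, a marked switch $p\in P$ has surplus $M_r$ and a marked switch $q\in Q$ has surplus $-M_r$. All other surpluses are zero. Round 0 starts with the fixed pairs of singletons.

When the last free block on a side of a unit is requested, the rule acts as follows.

1. If the unit is not in an active pair, the block points to $\bot$.
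2. If the unit is in an active pair, the block points to the marked switch of the partner unit.
3. If the block is the last upper block of $P$ or the last lower block of $Q$, the rule also pushes that unit's surplus through it. The two surpluses cancel. The pair ceases to be active, and $P\cup Q$ becomes a unit of level $r+1$.

The merged set satisfies (U1). For (U2), take a side on which it has a free block. If both parts have one, there is nothing to prove. Otherwise, one part lost its last free block on that side while the pair was active. All its pointer paths lead to that block and from there into the other part, as required.

If the common label was $a$, the merged unit gets label $a$ after a push in $P$, and label $a+1$ after a push in $Q$. The bounds on free blocks hold in both cases.

**End of a Round:** The round ends as soon as exactly one active pair $(P,Q)$ remains. To *abandon* a unit means to point all its free blocks to $\bot$ and remove it from the list of units.

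*Case $r<2h-1$.* Pair the two-sided units of level $r+1$ by label, and abandon the at most $r+2$ that are left over. If no pair is formed, go to the final phase. Otherwise, order each new pair as $(P',Q')$ and mark one switch in each of its units.

Fix all free upper blocks of $P$ but one by the default answer. Give the last one a spray of total $M_r$, with $M_{r+1}$ on the marked switch of each $P'$ and the rest on $\bot$. This is possible because $M_r=LM_{r+1}$. Push the surplus of $P$ through this block. Do the same with the lower blocks of $Q$ and the units $Q'$. Then abandon $P$ and $Q$, and start round $r+1$.

*Case $r=2h-1$.* Every unit of level $2h$ has a side with at most $2^h$ free blocks. Point these blocks to $\bot$ and go to the final phase.

**Final Phase:** No unit other than $P$ and $Q$ is now two-sided. Point the free lower blocks of $P$ and the free upper blocks of $Q$ to $\bot$. Add to $P$ all other units with a free upper block, and add to $Q$ all other units with a free lower block.

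The enlarged sets satisfy (U1) and (U2), and together they contain all free blocks. Each contains at least one, because the pair was still active. Their surpluses are $\pm M_r$, where $M_r\ge tY$.

Continue with default answers. The last free block of each set gets a spray of total $M_r$, and the surplus is pushed through it. The sprays on $\Sigma$ are as follows, with the remainder on $\bot$.

- If $P$ finishes first, it sprays $Y\mathbf 1$. When $Q$ finishes, the rule requests $y$, and $Q$ sprays $Y\mathbf 1-y$.
- If $Q$ finishes first, it sprays $0$. When $P$ finishes, the rule requests $y$, and $P$ sprays $y$.

The spray of $Q$ is sent with a minus sign. So in both cases $\Sigma$ receives $y$ and all surpluses vanish.

**Magnitudes:** Within a round, or within the final phase, the pushes take place in disjoint units and move at most $LM_0$ tokens. Each such stage therefore takes $\|u\|_1$ to at most $(L+1)\|u\|_1+L^2M_0$. There are at most $2h+1$ stages, so
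$$\|u\|_1\le LM_0(L+1)^{2h+1}\le Y'.$$
Every spray has total at most $M_0\le Y'$. This establishes the goal, and with it (S2).

**Unrequested Blocks:** When $y$ is requested, the only unrequested blocks are those that the rule fixed ahead of a request. They are of two kinds.

First, the end of round $r$ affects $P$, $Q$ and at most $r+2$ leftover units of level $r+1$. These contain at most $(r+3)2^{r+2}$ blocks. The sum over all rounds is at most $(2h+2)2^{2h+2}\le2^{7h}$.

Second, the units of level $2h$ lose at most $(L/4^h)\,2^h=2^{7h}$ blocks in total.

Together this is at most a $2^{-h}$ fraction of the $2L$ blocks, which proves (S1). ∎

### A.3 Proof of Lemma 3

Write $\Sigma=\{\tau_1,\dots,\tau_t\}$ and $\tau_0=\bot$, with indices taken modulo $t+1$. Put $G=2^htY$ and $J=2^h(t+1)+1$.

Take $G$ *bundles*. Each has $J$ hidden binary switches and its own two fixed switches $\lambda$ and $\rho$. The period of $\lambda$ is $\tau_1\tau_2\cdots\tau_J$, and the period of $\rho$ is $\tau_{J-1}\tau_{J-2}\cdots\tau_0$. The periods of a hidden switch are its blocks, and group $i$ consists of all the $i$-th blocks.

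Supply one token to each hidden switch. Suppose that $\gamma$ blocks of a bundle begin with $\lambda$. The bundle then emits $\tau_1,\dots,\tau_\gamma$ and $\tau_{J-1},\dots,\tau_\gamma$. This is $2^h$ copies of every letter and one extra copy of $\tau_\gamma$.

A full period needs two tokens per hidden switch, and each bundle then emits at least $2^{h+1}$ copies of every letter. So Lemma 5 applies with $b=2^hG\mathbf 1$. The size is $O(GJK)$.

Within a group, the rule answers the first $J-t$ requests to a bundle by $\rho$. At the next request it *settles* the bundle. It chooses $\gamma\in\{0,\dots,t\}$ and answers exactly $\gamma$ of the last $t$ requests by $\lambda$.

The first $G-tY$ bundles to be settled get $\gamma=0$. When the next one is settled, the rule requests $y$. Among the last $tY$ bundles, it gives the value $j$ to $y_{\tau_j}$ of them for each $j\ge1$, and the value 0 to the rest. The output on $\Sigma$ is $b+y$, which proves (S2). When $y$ is requested, at least $(G-tY)(J-t)\ge(1-2^{1-h})GJ$ blocks have been requested, which proves (S1). ∎

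## B Learning Theory

### B.1 From Networks to Markets

Take the simulator of Proposition 2. Let $S$ be its size, $W$ its number of hidden switches, and $K=2^k$. Let $N\ge D$ be positive integers with $D$ a multiple of $K$. We choose them in §B.3.

**Couriers and Sorters:** A *courier* is a proposer whose first choice is its *home*, a receiver that ranks it last. When it is displaced from home, it carries the token onwards.

A *comparator* consists of two receivers, each the home of an outgoing courier. Its at most two incoming couriers list the first receiver and then the second. The receivers rank the incoming couriers in a fixed order. The first arrival releases the first outgoing courier, and the second arrival releases the second.

For each switch, wire $O(S^2)$ comparators into a sorting network on $S+1$ wires, called its *sorter*. After $j$ arrivals, exactly the first $j$ output couriers have been released. Every courier addressed to the switch gets its own input wire.

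For a fixed switch, output courier $j$ is addressed to the $j$-th letter of its word. Output couriers beyond the length of a word list only their homes. The two exits become receivers $o_0$ and $o_1$, each with one courier addressed to it. One further proposer, the *starter*, has no home and is addressed to the entry.

**Relays:** For a hidden switch, the sorter feeds a *relay*. The relay has proposers $a_1,\dots,a_N$ and $v_{-K},\dots,v_{N-1}$, and receivers $b_1,\dots,b_N$ and $f_1,\dots,f_{N+K}$.

A fixed $D$-regular bipartite graph joins the $a_i$ to the $b_j$. We call its edges *hidden pairs*. A *colouring* gives each hidden pair a class in $\{1,\dots,K\}$, so that every $b_j$ has $D/K$ pairs in each class.

Write $[\ell]$ for an agent's partners in class $\ell$, ordered by index. From best to worst, the main rankings are
$$a_i:\quad f_i,\ [1],\ f_{i+1},\ [2],\ \dots,\ [K],\ f_{i+K},$$
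$$b_j:\quad v_{j-K-1},\ v_{j-K},\ [K],\ v_{j-K+1},\ [K-1],\ \dots,\ v_{j-1},\ [1].$$
Each $f_j$ prefers the $a_i$ of smaller index. Each $v_j$ lists, in order, those of $b_{j+1},\dots,b_{j+K+1}$ that exist.

For each $\ell\in\{1,\dots,K\}$, the relay has four connections.

- Output courier $2\ell-1$ of the sorter is addressed to $f_\ell$, who ranks it first.
- Output courier $2\ell$ is $v_{-\ell}$ itself. Its home precedes the list above.
- The receiver $f_{N+\ell}$ is the home of a courier addressed to $\lambda$.
- The proposer $v_{N-\ell}$ continues after $b_N$ as a courier addressed to $\rho$.

To *promote* a hidden pair $(a_i,b_j)$ of class $\ell$ means to move $a_i$ to just above $v_{j-\ell}$ in the ranking of $b_j$. Colourings and promotions change the profile but not the market.

**Lemma 6.** *Suppose each class of each relay has at most one promoted pair. Let block $\ell$ of a hidden switch be $\rho\lambda$ if class $\ell$ of its relay has a promoted pair, and $\lambda\rho$ otherwise. If the first token of the network leaves by exit $\beta$, then every stable matching matches $o_\beta$ and leaves $o_{1-\beta}$ unmatched.*

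*Proof.* Run deferred acceptance. First let all proposers except the starter propose to their first choices, which are distinct. From then on there is a single free proposer, and we show that it follows the token. This is clear for sorters and fixed switches.

For a relay, we use induction on $\ell$. Before arrival $2\ell-1$, each $a_i$ is held by $f_{i+\ell-1}$ and each $b_j$ holds $v_{j-\ell}$.

Suppose that class $\ell$ has no promoted pair. Arrival $2\ell-1$ displaces $a_1$. Each $a_i$ in turn is rejected by its class-$\ell$ partners and moves to $f_{i+\ell}$. Finally $a_N$ releases the courier addressed to $\lambda$. Arrival $2\ell$ brings $v_{-\ell}$ to $b_1$. Each $v_{j-\ell}$ in turn moves from $b_j$ to $b_{j+1}$, and $v_{N-\ell}$ leaves for $\rho$.

Now suppose that $(a_i,b_j)$ is promoted. The first chain runs until $a_i$ is accepted by $b_j$. This displaces $v_{j-\ell}$, so the chain continues through $b_{j+1},\dots,b_N$ and leaves for $\rho$. The second chain runs through $b_1,\dots,b_j$ and displaces $a_i$. The proposers $a_i,\dots,a_N$ then complete their moves, and the chain leaves for $\lambda$.

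In both cases the induction hypothesis holds for $\ell+1$. So deferred acceptance ends with $o_\beta$ matched and $o_{1-\beta}$ unmatched. All stable matchings match the same agents. ∎

### B.2 The Adversary

Let $H=WND$ be the number of hidden pairs.

**Lemma 7.** *If $N\ge k$ and $T\le H(k-5)$, then every deterministic learner can be given split answers to its first $T$ comparisons.*

*Proof.* Fix a colouring $\chi$ of all the relays. The adversary keeps a current profile, which initially has no promotions. A hidden pair $(a_i,b_j)$ of class $\ell$ *loses* when $b_j$ answers against $a_i$ in a comparison with $v_{j-\ell}$ or with another partner of class $\ell$. Promoting a pair that has never lost contradicts no earlier answer.

Each class of a relay corresponds to a binary block. Suppose that this block is unrequested, that only one pair of the class has never lost, and that the next answer would make it lose. The adversary then first requests the block from the simulator. If the promised first letter is $\rho$, it promotes that pair. It always answers according to the resulting current profile.

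**Case 1: for some colouring, the outer block is not requested within $T$ comparisons.** Every unrequested binary block still has a pair that has never lost. Request these blocks one by one, and promote such a pair whenever the promise is $\rho$. By (S1), the outer block is requested along the way, and we may promise either exit as its first letter.

The two choices give two refinements of the $T$ answers. By (S2) and Lemma 6, $o_0$ is matched in all stable matchings of one refinement and in none of the other. The answers are split.

**Case 2: for every colouring, the outer block is requested within $T$ comparisons.** We show that this is impossible. By (S1), at least a $1-1/k$ fraction of the binary blocks have been requested.

Take a requested block $\ell$ of a relay. At least $N-1$ receivers $b_j$ have no promoted pair in class $\ell$. At such a receiver, every partner $a_i$ of class $\ell$ has lost, either to $v_{j-\ell}$ or to a better partner of the same class. By transitivity, the answers imply that $b_j$ prefers $v_{j-\ell}$ to $a_i$. They imply this for no smaller value of $\ell$, because it would be false in the current profile.

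Now guess the class of each hidden pair from the answers alone. Take the least $\ell\in\{1,\dots,K\}$ for which they imply that $b_j$ prefers $v_{j-\ell}$ to $a_i$, or take 1 if there is none. This guess differs from $\chi$ on at most $(1/k+1/N)H\le2H/k$ pairs. So each sequence of answers arises from at most
$$2^H K^{2H/k}=2^{3H}$$
colourings.

The learner is deterministic, so there are at most $2^T$ sequences of questions and answers. The number of colourings is
$$\left(\frac{D!}{((D/K)!)^K}\right)^{WN}\ge(K/e)^H.$$
Hence $T\ge H(k-\log e-3)>H(k-5)$, a contradiction. ∎

### B.3 Proof of Theorem 1

Let $D$ be the largest multiple of $K$ with $D+K+1\le d$, and put $D'=D+2K+2$. Since $d\ge2kK$, we have
$$D\ge d-2K\ge kK,\qquad d\le D'\le2d,\qquad D/D'\ge1-3/k.$$
Every list has length at most $D+K+1\le d$.

Exactly $WND'$ pairs involve some $a_i$ or $b_j$. The number of other pairs is $O(S^3)$, whatever the value of $N$. Let $S'=2^{O(k\log^2k)}$ bound both this number and $W$. Choose $c$ so that the hypothesis gives $m\ge4kd^2S'$, and set
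$$N=\left\lfloor\frac{m-S'}{WD'}\right\rfloor .$$
Then $N\ge d\ge\max(D,k)$. The market has at most $m$ pairs and $O(WN+S')=O(m/d)$ agents. Moreover,
$$H\ge(m-S'-WD')\frac D{D'}\ge m\Big(1-\frac1k\Big)\Big(1-\frac3k\Big)\ge m\Big(1-\frac4k\Big).$$
Therefore $H(k-5)\ge m(k-9)$, and Lemma 7 completes the proof. ∎
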